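# Latent-Cost Coverage in CERT-FLOW by a Single Replacement

Claude

*Autonomous unpublished manuscript*

A theorem–proof note on Theorem 2 (T1b) of K. Attri, *CERT-FLOW: Theory — Coverage Certificates and the Certifiability Threshold* (July 2026; companion to engrXiv, DOI 10.31224/7306)

## 1 Setting

We keep the model and hypotheses of Attri (2026), called *the source* below. Every edge $e$ of a directed graph carries a hidden cost $c_e(t)>0$, and an observation reports the current cost plus noise. At the query time $t$, the latest report on $e$ is $\hat c_e$ and its age is $a_e$.

**Assumption 1** (A1: cost drift)**.** *Over a time span of length $a$, the cost of $e$ moves by at most $\rho_e a$.*

**Assumption 2** (A2: noise drift)**.** *The noise laws of two observations made at times $\tau$ and $\tau'$ are within $\varepsilon_{\mathrm{TV}}|\tau-\tau'|$ in total variation.*

**Assumption 3** (A3: noise shape)**.** *Every noise law has a density that is even and nonincreasing on $[0,\infty)$.*

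**Scores and intervals.** The calibration buffer holds $n$ scores. Score $i$ compares two reports on an edge $e_i$, made at times $\tau_i-a_i$ and $\tau_i\le t$ with noises $\eta_i'$ and $\eta_i$. If the true cost changed by $\delta_i$ between them, the score is

$$R_i=|\delta_i+\eta_i-\eta_i'|-\rho_{e_i}a_i .$$

Index $0$ is reserved for the queried edge $e$. Thus $\eta_0'$ is the noise in $\hat c_e$, and $\eta_0$ is the noise in a hypothetical new report $Y$ on $e$ at time $t$.

The normalized age weights are $w_i=\rho_w^{\,t-\tau_i}w_0$, where $0<\rho_w\le1$ and $w_0$ is the test weight. All we use about them is

$$0\le w_i\le w_0,\qquad w_0+w_1+\dots+w_n=1. \tag{1}$$

Fix $\alpha\in(0,1)$. The *weighted quantile* of numbers $x_1,\dots,x_n$ is the least $x$ with $\sum_{i\ge1}w_i\mathbf 1\{x_i\le x\}\ge1-\alpha$, or $+\infty$ if there is none. It is nondecreasing in each $x_i$. With $q$ the weighted quantile of the scores and $\lambda\ge1$ a margin factor, the planner's interval is

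$$I_e(\lambda)=[\ell_e,u_e]=\big[\hat c_e-\lambda q-\rho_ea_e,\ \ \hat c_e+\lambda q+\rho_ea_e\big].$$

**Assumption 4** (B: the source's buffer hypothesis)**.** *The draws $\eta_i,\eta_i'$ for $0\le i\le n$ are independent, as in a thinned, leave-one-out buffer. The observation times and the bounds $a_{\max}\ge\max(a_e,a_1,\dots,a_n)$ and $b\ge\max_i\rho_{e_i}a_i$ are nonrandom.*

**Definition 1** (the two deductions)**.** *Put $S_i=|\eta_i-\eta_i'|$ and $\varepsilon_i=\varepsilon_{\mathrm{TV}}(t-\tau_i)+\varepsilon_{\mathrm{TV}}(t-\tau_i+a_{\max})$. Then*

$$\Delta_{\mathrm{stale}}=\sum_{i\ge1}w_i\min(1,2\varepsilon_i),\qquad \pi_{\mathrm{cal}}=\sup_x\mathbb P(x<S_0\le x+2b).$$

**The target.** The source's main coverage theorem, T1b, states that under A1–A3 and B,

$$\mathbb P\big(c_e(t)\in I_e(2)\big)\ \ge\ 1-2\alpha-2\Delta_{\mathrm{stale}}-2\pi_{\mathrm{cal}}. \tag{T1b}$$

Section 2 proves this in full, already at $\lambda=1$, without using any conformal validity theorem. Sections 3 and 4 are not needed for T1b. They derive the companion theorem T1a, a sharper level, and a corrected form of the path certificate.

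## 2 Per-edge coverage (T1b)

The calibration values that lie near the top of their own list can only have small total weight. Replacing one of them by the test value turns this fact into a coverage bound.

**Lemma 1** (single replacement)**.** *Let $T,X_1,\dots,X_n$ be independent real random variables, let the weights satisfy (1), and let $Q$ be the weighted quantile of the $X_i$. Suppose that, for constants $d_i\ge0$,*

$$\mathbb P(T>x)\le\mathbb P(X_i>x)+d_i\qquad\text{for all }x\text{ and }i. \tag{2}$$

*Then*

$$(1-w_0)\,\mathbb P(T>Q)\ \le\ \alpha+\sum_{i\ge1}w_id_i .$$

*Proof.* Set

$$p(x)=w_0+\sum_{j\ge1}w_j\mathbf 1\{X_j\ge x\},\qquad N_i(x)=w_i+\sum_{j\ge1,\ j\ne i}w_j\mathbf 1\{X_j\ge x\}.$$

By the definition of the quantile, $T>Q$ exactly when $p(T)\le\alpha$. By (1), $N_i\le p$. Call $i$ *high* if $N_i(X_i)\le\alpha$.

*Count.* If $k$ is a high index with the smallest value $X_k$, then every high index contributes its weight to $N_k(X_k)\le\alpha$. So the high indices have total weight at most $\alpha$, and

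$$\sum_i w_i\,\mathbb P(i\text{ is high})\le\alpha. \tag{3}$$

*Replace.* Condition on the $X_j$ with $j\ne i$. The set $\{x:N_i(x)\le\alpha\}$ is then a fixed half-line $(y,\infty)$, with $y\in[-\infty,\infty]$. Hence (2) gives

$$\mathbb P(i\text{ is high})\ \ge\ \mathbb P\big(N_i(T)\le\alpha\big)-d_i. \tag{4}$$

Since $N_i\le p$, the right side is at least $\mathbb P(T>Q)-d_i$. Substitute this into (3). □

**Theorem 1** (T1b: latent-cost coverage)**.** *Assume A1–A3 and B. For every $\lambda\ge1$,*

$$\mathbb P\big(c_e(t)\notin I_e(\lambda)\big)\ \le\ \frac{\alpha+\Delta_{\mathrm{stale}}}{1-\alpha}+\pi_{\mathrm{cal}}.$$

*In particular, (T1b) holds.*

*Proof.* Take $T=|\eta_0'|$ and $X_i=S_i-2b$. These variables are independent by B. Let $Q$ be the weighted quantile of the $X_i$.

*A miss forces $T>Q$.* By A1 we have $R_i\ge X_i$, so $q\ge Q$. Also by A1, $|c_e(t)-\hat c_e|\le T+\rho_ea_e$. If $T\le Q$, then $0\le T\le q\le\lambda q$, and the interval covers $c_e(t)$.

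*The tails compare.* For every $x$,

$$\mathbb P(T>x)\ \le\ \mathbb P(S_0>x)\ \le\ \mathbb P(S_0-2b>x)+\pi_{\mathrm{cal}}\ \le\ \mathbb P(X_i>x)+\min(1,\varepsilon_i)+\pi_{\mathrm{cal}}. \tag{5}$$

The three inequalities are justified in order.

1. This is trivial for $x<0$. For $x\ge0$, let $f$ be the density of $\eta_0'$. For every real $z$, A3 gives
$$\mathbb P(|\eta_0'|\le x)-\mathbb P(|\eta_0'-z|\le x)=\int_0^{|z|}\big[f(v-x)-f(v+x)\big]\,dv\ \ge\ 0,$$
because $|v-x|\le v+x$. Average over $z=\eta_0$.
2. This is the definition of $\pi_{\mathrm{cal}}$.
3. The draws $\eta_0,\eta_i$ are $t-\tau_i$ apart in time, and $\eta_0',\eta_i'$ are at most $t-\tau_i+a_{\max}$ apart. By A2, changing the two draws one after the other alters any probability by at most $\varepsilon_i$.

*Conclusion.* Lemma 1 with $d_i=\min(1,\varepsilon_i)+\pi_{\mathrm{cal}}$ gives

$$(1-w_0)\,\mathbb P(T>Q)\le\alpha+\Delta_{\mathrm{stale}}+(1-w_0)\pi_{\mathrm{cal}}.$$

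If $w_0>\alpha$, then $Q=+\infty$ and there is no miss. Otherwise divide by $1-w_0\ge1-\alpha$ to get the stated bound. Finally, $1/(1-\alpha)\le2$ when $\alpha\le\frac12$, and (T1b) is vacuous when $\alpha>\frac12$. □

**Remark 1** (what has been removed)**.** The source imports the non-exchangeable coverage theorem of Barber, Candès, Ramdas and Tibshirani (*Ann. Statist.* 51, 2023, Theorem 2), together with their total-variation bound for a swapped data vector (Lemma 1 there). From these it deduces T1a. It then runs the conformal argument a second time for the fresh noise, and joins the two events by a triangle inequality and a union bound.

The proof above has one bad event and no swap. The test value never joins the calibration list, and the only distributional comparison in Lemma 1 is between two real variables on a half-line. The price is the factor $1/(1-w_0)$, which the constants of T1b absorb.

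**Remark 2** (earlier work)**.** The count (3) is Lemma 3 of Harrison (*Biometrika* 99, 2012; arXiv:1004.2910), and it also underlies the proof of Barber et al. Conditioning on all coordinates but one is a standard device, familiar from proofs for the Benjamini–Hochberg procedure. The first inequality in (5) is the one-dimensional case of Anderson's inequality (*Proc. Amer. Math. Soc.* 6, 1955), which the source also uses.

Einbinder et al. (*JMLR* 25, 2024, Theorem 1) transfer coverage from noisy to clean targets by stochastic domination, for i.i.d. data. The source itself observes, in its proof of T4, that a single event suffices for latent *sums*; that route still rests on Barber et al. Kolmogorov-distance bounds for unweighted quantiles appear in Clarkson et al. (arXiv:2407.07700) and in Paul and Kuchibhotla (arXiv:2604.15229).

The contribution here is Lemma 1, which we have not seen in this form, and its use in place of the conformal theorem.

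## 3 Observable coverage and the sharp level (T1a)

T1a has no spare factor to absorb $1/(1-w_0)$. A second replacement removes that factor. The two replacements together amount to the swap of Barber et al., so the next lemma is their bound for independent scores, with (2) in place of total variation.

**Lemma 2** (double replacement)**.** *Under the hypotheses of Lemma 1,*

$$\mathbb P(T>Q)\le\alpha+\sum_{i\ge1}w_i\min(1,2d_i).$$

*Proof.* Write $\mu=\mathbb P(T>Q)=\mathbb P(p(T)\le\alpha)$. Add to the list an independent copy $X_0$ of $T$, with weight $w_0$ and $d_0=0$. Redefine $N_i$ and "high" using all the indices $0,\dots,n$, and leave $p$ unchanged. The proofs of (3) and (4) apply to this longer list.

Since $N_0=p$, index $0$ is high with probability $\mu$. For $i\ge1$, the inequality $w_i\le w_0$ gives

$$N_i(T)\ \le\ w_0+w_i\mathbf 1\{X_0\ge T\}+\sum_{j\ne0,i}w_j\mathbf 1\{X_j\ge T\}.$$

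The right side is $p(T)$ with $X_0$ substituted for $X_i$. Given $T$ and the remaining $X_j$, it is at most $\alpha$ exactly when the substituted value lies in a fixed half-line $(-\infty,y)$, with $y\in[-\infty,\infty]$. Letting $x\uparrow y$ in (2) shows that $\mathbb P(X_0<y)\ge\mathbb P(X_i<y)-d_i$. Therefore $\mathbb P(N_i(T)\le\alpha)\ge\mu-d_i$.

By (4), and because $\mu\le1$, every index $i$ is high with probability at least $\mu-\min(1,2d_i)$. Substitute into (3), where the weights now total $1$. □

**Theorem 2** (T1a, and two refinements of T1b)**.** *Assume A1, A2 and B. Let $\lambda\ge1$ and $\beta=\alpha+\Delta_{\mathrm{stale}}+\pi_{\mathrm{cal}}$.*

*(i) $\mathbb P(Y\in I_e(\lambda))\ge1-\beta$. At $\lambda=1$ this is T1a.*

*(ii) If A3 also holds, then $\mathbb P(c_e(t)\in I_e(\lambda))\ge1-\beta$.*

*(iii) If A3 is replaced by the assumption that $\eta_0$ has median zero, then $\mathbb P(c_e(t)\in I_e(\lambda))\ge1-2\beta$.*

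*Proof.* Keep $X_i=S_i-2b$ and $Q\le q$ from the proof of Theorem 1. By B, $Q$ is independent of $(\eta_0,\eta_0')$.

The last inequality of (5) does not use A3. It lets us apply Lemma 2 with $T=S_0-2b$ and $d_i=\varepsilon_i$. Conditioning on $Q$ to bound the second term below, we get

$$\mathbb P(S_0>Q)=\mathbb P(S_0-2b>Q)+\mathbb P(Q<S_0\le Q+2b)\le\beta .$$

(i) By A1, $|Y-\hat c_e|\le S_0+\rho_ea_e$. So the interval contains $Y$ whenever $S_0\le Q$.

(ii) As in Theorem 1, a miss forces $|\eta_0'|>Q$. The first inequality of (5), applied given $Q$, yields $\mathbb P(|\eta_0'|>Q)\le\mathbb P(S_0>Q)$.

(iii) Given $\eta_0'$ and $Q$, we have $\eta_0\eta_0'\le0$ with probability at least $\frac12$, and in that case $S_0\ge|\eta_0'|$. Hence $\mathbb P(|\eta_0'|>Q)\le2\,\mathbb P(S_0>Q)$. □

**Remark 3.** Part (ii) halves both the conformal margin and the failure probability of T1b. Part (iii) shows that T1b as stated needs neither symmetry nor unimodality. The sign argument in (iii) is the one behind Proposition 2.3 of Guille-Escuret and Ndiaye (arXiv:2405.18601).

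## 4 The path-level certificate

Fix a start $s$ and a goal $g$, and regard the true costs as nonrandom. Let $P^*$ be an optimal simple $s$–$g$ path at time $t$, with cost $\mathrm{OPT}$, and let $L_{\max}$ bound the number of edges of a simple $s$–$g$ path. Let $\mathrm{LB}$ be the least $\ell$-cost of such a path, attained by $P_{\mathrm{lb}}$. Let $\mathrm{UB}$ be the least $u$-cost over a nonempty set $\mathcal C$ of candidate paths.

**Corollary 1** (path-level coverage)**.** *Assume A1–A3, and B for each edge, with $\Delta_{\mathrm{stale}}$ and $\pi_{\mathrm{cal}}$ denoting their maxima over edges. Suppose all candidates lie in a nonrandom edge set $E_0$. Take any fixed $K\ge|E_0\cup P^*|$, for example $L_{\max}+|E_0|$ or the total number of edges, and set $\alpha=\alpha'/K$ with $\alpha'\in(0,1)$. Then, for every $\lambda\ge1$,*

$$\mathbb P(\mathrm{LB}\le\mathrm{OPT}\le\mathrm{UB})\ \ge\ 1-\alpha'-K(\Delta_{\mathrm{stale}}+\pi_{\mathrm{cal}}).$$

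*Proof.* By Theorem 2(ii) and a union bound, every edge of the fixed set $E_0\cup P^*$ is covered with at least the stated probability. On that event $\mathrm{LB}\le\sum_{e\in P^*}\ell_e\le\mathrm{OPT}$. Moreover, each candidate has $u$-cost at least its true cost, which is at least $\mathrm{OPT}$. □

For a fixed candidate set, this is the source's Corollary 1 with half the failure probability. The source also states its corollary for the data-dependent choice $\mathcal C=\{P_{\mathrm{lb}}\}$, with $\lambda=2$ and $\alpha=\alpha'/(2L_{\max})$. That case is false.

**Proposition 1** (a selected candidate can fail)**.** *Fix $\alpha'\in(0,\frac12)$. There are instances satisfying A1–A3 and B, with $\Delta_{\mathrm{stale}}=\pi_{\mathrm{cal}}=0$, on which this single-candidate certificate has coverage arbitrarily close to $0$. The level claimed for them in the source is $1-2\alpha'$.*

*Proof.* Join $s$ to $g$ by $m$ internally disjoint two-edge paths, and add one dead-end edge. Then $L_{\max}=2$ and $\alpha=\alpha'/4$. Give every edge the constant cost $m$, let all noise be standard normal, and take $\rho_e=\varepsilon_{\mathrm{TV}}=b=0$.

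Observe each path edge once. Then observe the dead-end edge $2n$ times to obtain $n$ scores from disjoint pairs. Choose $n$ and $\rho_w$, independently of $m$, so that $w_0\le\alpha$. Then $q$ is finite and its law does not depend on $m$.

Let $Z_k\sim\mathcal N(0,2)$ be the total stored noise on path $k$. These variables are independent. All intervals have the same width, so $P_{\mathrm{lb}}$ minimizes $Z_k$, and

$$\mathrm{UB}-\mathrm{OPT}=\min_{k\le m}Z_k+4q\ \longrightarrow\ -\infty$$

in probability as $m\to\infty$. Clipping at a fixed cost floor is inactive with probability tending to $1$, because the largest stored noise is $o(m)$ in probability. □

## Accounting of assumptions and scope

1. **Independence.** B is the hypothesis under which the source proves T1a and T1b, where the weights and both deductions are treated as constants. We do not prove that an adaptive sensing policy satisfies it. For a random schedule, our results apply conditionally on the schedule whenever the assumptions hold conditionally.

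2. **Which $\pi_{\mathrm{cal}}$.** The source allows $\pi_{\mathrm{cal}}$ to be computed from the pair score or from a single draw. We use the pair score, which under A3 gives the smaller value. Indeed, given one test draw, the event $x<S_0\le x+2b$ confines the other draw $\eta$ to a set of length at most $4b$. Such a set has probability at most $\mathbb P(|\eta|\le2b)$. Theorem 1 therefore implies T1b under either reading.

3. **Clipping.** Raising interval endpoints to a floor that lies below the true costs preserves every latent-cost statement above. Theorem 2(i) concerns the unclipped interval, as T1a does in the source.

4. **The path certificate.** Corollary 1 is narrower than the source's printed corollary, since it requires a fixed pool of candidate edges. Proposition 1 shows that the printed version cannot hold in general. T1a and T1b are proved here without any added restriction.

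5. **Results not treated.** We make no claim about the certifiability threshold T2′ or the source's later theorems T4–T10.
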